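\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large On the Fixed-$b$ Calibration of Blockwise Empirical Likelihood
for Linear Time Series of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
Fixed-$b$ critical values for blockwise empirical likelihood [Kitamura (1997)]
are studied when the number $k$ of moment conditions grows with the sample size
$n$, a problem left open by Zhang and Shao (2016). Let $m$ be the block size and
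$b=m/(n+1)$. The moment conditions at the true parameter are assumed to follow a
vector linear process with geometrically decaying coefficients and independent
sub-Gaussian innovation components. We show that the Kolmogorov distance between
the empirical log-likelihood ratio and its fixed-$b$ law is at most
$C\sqrt{k/m}\,(\log n)^{5/2}$ for every $k$ and every $b\le1/2$. This includes
dimensions of order $1/b$, where the convex hull constraint can fail with
substantial probability. When $k\ge\log n$ and $kb\log n\to0$, the distance
vanishes under the weaker condition $\sqrt k\log n/m\to0$, so that a suitable
block size accommodates $k=o(n^{2/3}/\log^{4/3}n)$. Under the same conditions
the $\chi^2$ calibration is valid if and only if $k^{3/2}b\to0$, which forces
$k=o(n^{1/2})$. Gaussian examples show that both requirements on $m$ are sharp
up to logarithmic factors: the first for certain $k$ of order $1/b$, and the
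second when $k\ge\log n$, $kb\log n\to0$ and $m\to\infty$.

\section{Introduction}
Empirical likelihood [EL, Owen (1990)] turns moment conditions into confidence
regions without a parametric model or an explicit variance estimate. For time
series, Kitamura (1997) applied it to averages over blocks of $m$ consecutive
observations. The resulting blockwise EL (BEL) ratio has a $\chi^2$ limit when
the block fraction $b\approx m/n$ tends to zero fast enough. Following Kiefer
and Vogelsang (2005), Zhang and Shao (2014) held $b$ fixed and obtained a
pivotal limit $U_{el,k}(b)$, whose quantiles gave better coverage in
simulations. Both limits are for a fixed number $k$ of moment conditions.

Zhang and Shao (2016) showed that the dimension matters a great deal. The
statistic is infinite when the convex hull of the block averages misses the
origin, and they proved that the resulting bound on coverage decays
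exponentially in $k$ for fixed $b$. The fixed-$b$ law reflects this phenomenon,
whereas the $\chi^2$ law does not. They left open whether the fixed-$b$ approach
extends to growing dimension. Since $b$ must then shrink, there is no single
limit to converge to, and the continuous mapping argument behind the fixed-$b$
theory is unavailable.

Existing results in growing dimension use $\chi^2$ or normal calibration. For
independent data, Hjort et al.\ (2009) allowed $k=o(n^{1/3})$, Chen et al.\
(2009) approached $n^{1/2}$, and Shen and Xu (2026) recently reached
$k=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions. For BEL the
closest work is Chang et al.\ (2015), whose conditions include $k^2m^3/n\to0$.
They treat general mixing processes and estimated parameters, which we do not,
but their range of $(k,m)$ is far from the one in which the convex hull
constraint matters. Higher order accuracy of fixed-$b$ approximations is known
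for studentized statistics of fixed dimension in Gaussian location models [see
Jansson (2004); Sun et al.\ (2008)].

In this article we answer the question of Zhang and Shao for linear processes
with geometrically decaying coefficients and independent sub-Gaussian innovation
components. There are three findings.

(i) The fixed-$b$ approximation has error $O(\sqrt{k/m}\,\log^{5/2}n)$, with no
restriction on $kb$ (Theorem \ref{thm:all}). The bound covers the mass at
infinity, so it also controls the difference between the finite sample and large
sample coverage bounds. We know of no earlier rate for this approximation, even
for $k=1$.

(ii) If $k\ge\log n$ and $kb\log n\to0$, blocks of size $m\gg\sqrt k\log n$
suffice (Theorem \ref{thm:short}). The fixed-$b$ calibration therefore attains
for time series the exponent $2/3$ that is known for independent data. Under the
same conditions the $\chi^2$ calibration stops at the exponent $1/2$, because it
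misses a shift of $k^2b/6$ (Theorem \ref{thm:chi}).

(iii) Neither requirement on $m$ can be improved by more than a logarithmic
factor (Theorem \ref{thm:lower}). In particular, if $m\to\infty$ and
$m=o(\sqrt n/\log n)$, there are dimensions of order $1/b$ at which the
fixed-$b$ critical value is finite but the coverage tends to zero, even for
i.i.d.\ normal data.

The two upper bounds have different proofs. Near the convex hull constraint we
do not expand the statistic. We compare the confidence regions themselves, as
convex sets, and show that the Brownian region is insensitive to small
dilations. Away from the constraint we replace the coordinates of the series by
Brownian ones, one at a time. This combines Lindeberg's method [see Chatterjee
(2006)] with leave-one-out arguments over observations and coordinates, as used
for regression by El Karoui (2018) and Sur et al.\ (2019).

Throughout, $|\cdot|$ is the Euclidean norm and $u$ denotes a unit vector. For
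functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and
inner product. For matrices and operators, $\|\cdot\|$ is the operator norm.
Positive constants $c,C,c_0,C_1,\dots$ depend only on the constant $K$ in
Assumption \ref{ass}. We take $n\ge3$, and $k$ and $m$ may depend on $n$.

\section{BEL and its fixed-$b$ law}
Let $f_t=f(z_t,\theta_0)\in\R^k$, $t=1,\dots,n$, be the moment conditions at the
true parameter, so that $\E f_t=0$.

\begin{assumption}\label{ass}
For a constant $K\ge2$ that does not depend on $n$,
\[
f_t=\Lambda\sum_{j\ge0}A_j\varepsilon_{t-j},\qquad \sum_{j\ge0}A_j=I_k,\qquad
\|A_j\|\le Ke^{-j/K},
\]
where $\Lambda$ is an invertible $k\times k$ matrix. The components
$\varepsilon_{tl}$, $t\in\mathbb Z$, $1\le l\le k$, are independent, with mean
zero, variance one and $\E\exp(\varepsilon_{tl}^2/K^2)\le2$.
\end{assumption}

The long run variance $\Lambda\Lambda'$ is an arbitrary nonsingular matrix. The
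$A_j$ need not commute, and the innovations may be skewed or discrete.

There are $N=n-m+1$ overlapping blocks. We record the block fraction as
$b=m/(n+1)$, so that $T:=N/m$ equals $1/b-1$ exactly, and we assume $b\le1/2$.
Arrange the block sums in a step function on $[0,T]$,
\[
Y(s)=\frac1{\sqrt m}\sum_{j=t+1}^{t+m}f_j,\qquad
\frac tm\le s<\frac{t+1}m,\quad t=0,\dots,N-1,
\]
with $Y(T)=Y(T-)$. Its Brownian counterpart is $S(s)=W(s+1)-W(s)$, where $W$ is
a standard Brownian motion in $\R^k$. A \emph{path} is a vector function on
$[0,T]$ whose coordinates are continuous or are step functions of this kind. For
a path $Z$, put $\bar Z=T^{-1}\int_0^TZ$ and
\[
\ell(Z)=2\sup\left\{\int_0^T\log(1+\lambda'Z(s))\,ds:\
1+\lambda'Z\ge0\text{ on }[0,T]\right\}.
\]
The BEL ratio statistic is $elr=elr(\theta_0)=\ell(Y)$. By Brownian scaling,
$U=\ell(S)$ has the fixed-$b$ law $U_{el,k}(b)$. Our object is
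\[
d_n=\sup_{0\le x<\infty}|P(elr\le x)-P(U\le x)|.
\]
More generally, call a sequence of reference laws depending only on $(n,m,k)$
\emph{valid} if its Kolmogorov distance from the law of $elr$ tends to zero for
every array satisfying Assumption \ref{ass}.

We shall use the primal form of $\ell$, in which the weights may have atoms. For
a probability measure $\mu$ on $[0,T]$ whose absolutely continuous part has
density $w/T$, let $J(\mu)=-2\int_0^T\log w$. The functional $J$ is convex and
vanishes at the uniform distribution $\bar\mu$. Define the convex sets
\[
\cP_x=\{\mu:J(\mu)\le x\},\qquad
\cR_x(Z)=\text{closure of }\Big\{\int Z\,d\mu:\mu\in\cP_x\Big\}.
\]

\begin{lemma}\label{lem:dual}
Let $Z$ be a continuous path or a step path, and let $0\le x<\infty$. Then
$\ell(Z)\le x$ if and only if $0\in\cR_x(Z)$.
\end{lemma}

\section{Bounds on the approximation error}
\subsection{A bound for every dimension}
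We begin with the stability of the Brownian region. For $|\eta|\le1/2$, let
$\cR_x^\eta=\bar S+(1+\eta)\{\cR_x(S)-\bar S\}$ be its dilation about $\bar S$.

\begin{lemma}\label{lem:dil}
For all $k$, all $b\le1/2$, $0\le x<\infty$ and $|\eta|\le1/2$,
\[
|P(0\in\cR_x^\eta)-P(U\le x)|\le C|\eta|\sqrt k .
\]
Moreover, $P(x<U\le(1+\eta)x)\le C\eta\sqrt k$ for all $x,\eta>0$.
\end{lemma}

Let $\beta_n=P(elr=\infty)$ and $\beta=P(U=\infty)$, so that $1-\beta_n$ and
$1-\beta$ are the finite sample and large sample coverage bounds. Letting
$x\to\infty$ gives $|\beta_n-\beta|\le d_n$. By Lemma \ref{lem:dil}, and since
$P(U=0)=P(\bar S=0)=0$, the variable $U$ has no finite atom. Hence if
$\beta<\alpha$, the fixed-$b$ critical value at level $1-\alpha$ is finite, and
the coverage of the resulting region is within $d_n$ of $1-\alpha$.

\begin{theorem}\label{thm:all}
Let $k\ge1$ and $b\le1/2$.

(i) Under Assumption \ref{ass}, $d_n\le C\sqrt{k/m}\,(\log n)^{5/2}$.

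(ii) Let $\{f_t\}$ be any series that can be coupled with a series $\{f_t^*\}$
satisfying Assumption \ref{ass} so that
$P(\max_{t\le n}|\Lambda^{-1}\sum_{j=1}^t(f_j-f_j^*)|>\Delta)\le p$. Then
\[
d_n\le C\sqrt{k/m}\,\{(\log n)^{3/2}+\Delta\}\log n+p .
\]
\end{theorem}

\begin{remark}
The vectors $S(0),S(1),\dots$ are i.i.d.\ normal. By Wendel (1962), $\beta\to0$
if $b\to0$ and $\limsup kb<1/2$. Part (i) then gives asymptotically exact
regions with $k$ proportional to $n/m$, provided $m\gg\sqrt n\log^{5/2}n$. For
such $m$ it also gives $\beta_n-\beta\to0$ for every $k=O(1/b)$.
\end{remark}

\begin{remark}
Part (ii) covers nonlinear processes through strong approximation. Suppose that
$k$ is fixed and that the partial sums are almost surely within $o(n^{1/q})$ of
a nondegenerate centered Gaussian random walk. Then $d_n\to0$ for all block
sizes with $n^{2/q}\log^2n\le m\le n/2$.
\end{remark}

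\subsection{Shorter blocks}
Theorem \ref{thm:all} needs $m\gg k$, so together with $k=O(n/m)$ it reaches
only $k\approx n^{1/2}$. A logarithmic distance from the convex hull constraint
is enough to permit much shorter blocks.

\begin{theorem}\label{thm:short}
There is a $c_0>0$ such that, if Assumption \ref{ass} holds, $k\ge\log n$ and
$kb\log n\le c_0$, then $\beta\le Cn^{-5}$ and
\[
d_n\le C\left\{(kb)^{1/4}+\Big(\frac{\sqrt k\log n}{m}\Big)^{1/2}+k^{-1/8}\right\}.
\]
\end{theorem}

Thus the fixed-$b$ law is valid when
\begin{equation}\label{eq:range}
k\ge\log n,\qquad kb\log n\to0,\qquad \sqrt k\log n/m\to0 .
\end{equation}
A block size satisfying (\ref{eq:range}) exists whenever
$\log n\le k=o(n^{2/3}/\log^{4/3}n)$.

\section{Limits of the calibrations}
\subsection{The $\chi^2$ approximation}
The next result identifies what the fixed-$b$ law adds to the $\chi^2$ law. Let
$\Phi$ be the standard normal distribution function.

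\begin{theorem}\label{thm:chi}
If $k\ge\log n$ and $kb\log n\to0$, there are random variables
$\Xi_k\sim\chi_k^2$ such that
\[
U=\Xi_k+\{1/6+o_p(1)\}k^2b+o_p(\sqrt k).
\]
Consequently, under Assumption \ref{ass} and (\ref{eq:range}),
\[
P(elr\le\chi^2_{k,1-\alpha})=
\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{k^{3/2}b}{6\sqrt2}\Big)+o(1),
\]
and the $\chi_k^2$ law is valid if and only if $k^{3/2}b\to0$.
\end{theorem}

\subsection{Necessary block sizes}
The two requirements on $m$ have different causes. The first is the bias of the
block variance, which is of order $1/m$ and shifts the statistic by order $k/m$.
The second is that the extremes of a Brownian path exceed those of its
restriction to a grid by order $m^{-1/2}$ [see Asmussen et al.\ (1995) for one
dimension]. This enlarges the convex hull.

\begin{theorem}\label{thm:lower}
Let $\varepsilon_t$ be i.i.d.\ $N(0,I_k)$ and let $m\to\infty$.

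(i) Suppose that $k\ge\log n$, $kb\log n\to0$ and $m=O(\sqrt k)$. The Kolmogorov
distance between the laws of $elr$ under $f_t=\varepsilon_t$ and under
$f_t=(\varepsilon_t+\varepsilon_{t-1})/2$ has a positive lower limit. Hence no
reference law is valid.

(ii) Suppose that $m=o(\sqrt n/\log n)$. There are dimensions $k=k_n$ with
$c\le kb\le C$ for which $\beta\to0$, while $\beta_n\to1$ under
$f_t=\varepsilon_t$.
\end{theorem}

For polynomial growth rates the results combine as follows.

\begin{corollary}\label{cor}
Let $k\asymp n^\kappa$ and $m\asymp n^\gamma$ with $\kappa,\gamma\in(0,1)$.

(i) If $\kappa+\gamma<1$, the fixed-$b$ law is valid if and only if
$\kappa<2\gamma$. The $\chi^2_k$ law is valid if and only if $\kappa<2\gamma$
and $3\kappa/2+\gamma<1$.

(ii) If $\kappa+\gamma=1$, the fixed-$b$ law is valid when $\gamma>1/2$. When
$\gamma<1/2$, it is invalid for some $k$ of this order.

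(iii) If $\kappa+\gamma>1$, then $\beta\to1$, and $\beta_n\to1$ under Assumption
\ref{ass}.
\end{corollary}

In case (i), a suitable $\gamma$ exists exactly when $\kappa<2/3$ for the
fixed-$b$ law, and exactly when $\kappa<1/2$ for the $\chi^2$ law.

\section{Conclusion}
For the linear processes considered here, fixed-$b$ critical values remain
correct over a polynomially larger range of dimensions than $\chi^2$ critical
values. Up to logarithmic factors, the block size must exceed $\sqrt k$ when
$k\ge\log n$ and $kb\log n\to0$. It must exceed $k$ if the approximation is to
hold for all $k$ of order $1/b$.

We have not determined the exact requirement on $m$ for each value of $kb$
between $1/\log n$ and a constant. The proof of Theorem \ref{thm:short} uses the
independence of the innovation components in an essential way. Estimated
nuisance parameters, and the expansive and penalized statistics studied by Zhang
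and Shao (2016), are not covered.

\section{Technical appendix}
Since $\ell$ is invariant under invertible linear maps, we take $\Lambda=I_k$.
An event holds \emph{with high probability} (w.h.p.) if it has probability at
least $1-Cn^{-5}$. In the tail bounds below the exponent can be increased by
changing constants, so we may intersect polynomially many such events.

\subsection{Known results and notation}
\textbf{(F1)} [Sakhanenko (1984)] Let $\xi_1,\dots,\xi_m$ be independent scalar
variables satisfying the moment conditions on $\varepsilon_{tl}$ in Assumption
\ref{ass}. They can be coupled with i.i.d.\ standard normal $g_j$ so that
\[
\E\exp\Big\{c\max_{t\le m}\Big|\sum_{j\le t}(\xi_j-g_j)\Big|\Big\}\le1+C\sqrt m .
\]

\textbf{(F2)} Let $\cH$ be a bounded subset of $L^2[0,\infty)$, and put
$W(h)=\int h\,dW$ and $\omega(\cH)=\E\sup_{h\in\cH}W_1(h)$. With probability at
least $1-2e^{-z^2}$,
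\begin{equation}\label{eq:dev}
\sqrt k\|h\|\le|W(h)|+C\Big\{\omega(\cH)+z\sup_{g\in\cH}\|g\|\Big\}
\quad\text{for all }h\in\cH
\end{equation}
[Liaw et al.\ (2017)]. If $\cH$ consists of unit vectors, each of
\begin{equation}\label{eq:gordon}
\inf_{h\in\cH}|W(h)|\ge\sqrt k-1-\omega(\cH)-z,\qquad
\min_u\sup_{h\in\cH}u'W(h)\ge\omega(\cH)-\sqrt k-z
\end{equation}
has probability at least $1-e^{-z^2/2}$. This is the min-max inequality of Gordon
(1985) combined with Gaussian concentration. These finite dimensional results
extend to the sets used below by separability.

\textbf{(F3)} [Ball (1993); see Bentkus (2003)] A $N(0,I_k)$ vector lies within
distance $\delta$ of the boundary of a given convex set with probability at most
$Ck^{1/4}\delta$.

\textbf{(F4)} Let $L$ be a Hilbert space valued linear function of the
$\varepsilon_{tl}$ and of an independent Brownian motion. Suppose that
$\E\|L\|^2\le a^2$ and that the covariance operator of $L$ has norm at most
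$\sigma^2$. The Hanson--Wright inequality [Rudelson and Vershynin (2013)] gives
\[
\big|\|L\|^2-\E\|L\|^2\big|\le C(a\sigma\sqrt z+\sigma^2z)
\]
with probability at least $1-2e^{-z}$. Suppose in addition that $L=L_u$ is linear
in $u\in\R^j$, where $j\le k$ and $k\ge\log n$. A $1/4$-net then shows that
w.h.p.\ the bound holds with $z=Ck$ for all unit $u$ simultaneously. Scalar
linear forms with variance $\sigma^2$ are sub-Gaussian with parameter $C\sigma$.

\medskip
Let $X$ be the step path built from $\varepsilon_t$ in place of $f_t$. Under
Assumption \ref{ass}, the Beveridge--Nelson decomposition [see Phillips and Solo
(1992)] gives $Y=X+Q$, where
\[
Q(s)=\frac{\tilde\varepsilon_t-\tilde\varepsilon_{t+m}}{\sqrt m}\quad
(t=\lfloor ms\rfloor,\ s<T),\qquad
\tilde\varepsilon_t=\sum_{j\ge0}\Big(\sum_{i>j}A_i\Big)\varepsilon_{t-j}.
\]
The triangle inequality over $j$ yields
\begin{equation}\label{eq:BN}
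\operatorname{Var}\Big(\sum_ta_tu'\tilde\varepsilon_t\Big)\le C\sum_ta_t^2,
\qquad\text{and hence}\qquad
\operatorname{Var}\langle\phi,u'Q\rangle\le C\|\phi\|^2/m^2 .
\end{equation}

Partition $[0,T]$ into the intervals $I_i=[i,i+1)\cap[0,T)$, $0\le i<T$, adding
the point $T$ to the last one. For a signed measure $\nu$, let $\|\nu\|_1$ be its
total variation and $\|\nu\|_*^2=\sum_i|\nu|(I_i)^2$. For a probability measure
$\mu$ put $h_\mu(r)=\mu([r-1,r])$. Then $\int S\,d\mu=W(h_\mu)$ and
\begin{equation}\label{eq:h}
\|h_\mu\|^2=\iint(1-|s-t|)_+\,d\mu(s)\,d\mu(t)\ge\tfrac14\|\mu\|_*^2,\qquad
\|\mu\|_*^2\ge\frac1{2T}.
\end{equation}
The first inequality follows by halving each $I_i$, since the kernel is at least
$1/2$ on each half. Also $\|h_{\bar\mu}\|$ and $\|\bar\mu\|_*$ are at most
$T^{-1/2}$.

\subsection{Proof of the bound for every dimension}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
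For feasible $\lambda$ and $\mu\in\cP_x$, apply $\log a\le a-1$ with
$a=(1+\lambda'Z)w$ and integrate. This gives
$2\int\log(1+\lambda'Z)\le J(\mu)+2T\lambda'\int Z\,d\mu$. Hence $0\in\cR_x(Z)$
implies $\ell(Z)\le x$.

Suppose $0\notin\cR_x(Z)$. There is a $u$ such that $y=u'Z$ satisfies
$\int y\,d\mu>0$ for all $\mu\in\cP_x$. In particular $\int y>0$. If $y\ge0$,
then $\ell(Z)=\infty$. Otherwise let $s_0$ minimize $y$, and let $a>0$ maximize
$\varphi(a)=\int\log(1+ay)$ over $[0,1/|y(s_0)|]$. The left derivative
$\varphi'=\int y/(1+ay)$ at $a$ is finite and nonnegative, and
$\varphi'\{1+ay(s_0)\}=0$. Therefore
\[
\mu(ds)=\frac{ds}{T\{1+ay(s)\}}+\frac{a\varphi'}{T}\,\delta_{s_0}(ds)
\]
is a probability measure with $\int y\,d\mu=0$. It cannot belong to $\cP_x$, so
$\ell(Z)\ge2\varphi(a)=J(\mu)>x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dil}]
Write $S=S^\circ+g/\sqrt{T+1}$ with $g=W(T+1)/\sqrt{T+1}$. The process $S^\circ$
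is a function of the Brownian bridge, so it is independent of $g\sim N(0,I_k)$.
The set $\mathcal C=\cR_x(S)-\bar S$ depends only on $S^\circ$, and
$0\in\cR_x^\eta$ means that $-\bar S/(1+\eta)\in\mathcal C$.

Given $S^\circ$, the vector $\sqrt{T+1}\,\bar S$ is $N(a,I_k)$, where
$\E|a|^2\le(T+1)\E|\bar S|^2\le2k$. By Pinsker's inequality, dividing it by
$1+\eta$ changes its law by at most $C|\eta|(\sqrt k+|a|)$ in total variation.
Taking expectations and using Lemma \ref{lem:dual} proves the first claim.

If $\mu\in\cP_{(1+\eta)x}$ and $\eta>0$, convexity gives
$\bar\mu+(\mu-\bar\mu)/(1+\eta)\in\cP_x$. Thus
$\cR_{(1+\eta)x}(S)\subset\cR_x^\eta$. This proves the second claim for
$\eta\le1/2$, and it is trivial for larger $\eta$.
\end{proof}

The next lemma says that the coupling error is free of the factor $\sqrt k$ when
it is integrated against weights spread over at least $k$ intervals.

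\begin{lemma}\label{lem:couple}
In the setting of Theorem \ref{thm:all}(ii), let $k\le n$ and
$\epsilon=C\{(\log n)^{3/2}+\Delta\}/\sqrt m$. One can construct $W$ so that,
with probability at least $1-Cn^{-5}-p$, the difference $D=Y-S$ satisfies
\[
|\bar D|\le\epsilon\sqrt{k/T},\qquad
\Big|\int D\,d\nu\Big|\le\epsilon\big(\sqrt k\|\nu\|_*+\|\nu\|_1\big)
\quad\text{for all signed measures }\nu .
\]
\end{lemma}

\begin{proof}
Outside an event of probability $p$, replacing $f$ by $f^*$ changes $Y$ by at
most $2\Delta/\sqrt m$. By telescoping, it changes $\bar Y$ by at most
$2\Delta/(T\sqrt m)$. So we may assume $f=f^*$.

Apply (F1) independently to each coordinate $l$ and each stretch
$im<t\le(i+1)m$, and interpolate with independent Brownian bridges. This defines
$W$. The processes
\[
e_{il}(s)=m^{-1/2}\sum_{t=im+1}^{im+\lfloor ms\rfloor}\varepsilon_{tl}
-\{W_l(i+s)-W_l(i)\},\qquad 0\le s\le1,
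\]
are centered and independent over $(i,l)$. Each is bounded by $C\log n/\sqrt m$
on an event of probability at least $1-n^{-10}$. For $s\in I_i$ with $s<T$,
\[
X_l(s)-S_l(s)=e_{il}(1)-e_{il}(s-i)+e_{i+1,l}(s-i).
\]
Set each $e_{il}$ to zero off its event and recenter it. W.h.p.\ this changes $D$
by at most $C\sqrt kn^{-5}$, which is negligible in both claims. We work with the
modified $D$.

By Hoeffding's inequality and (\ref{eq:BN}), $u'\bar D$ is sub-Gaussian with
parameter $C\log n/\sqrt{mT}$. A net argument gives
$|\bar D|\le C\log n\sqrt{(k+\log n)/(mT)}$ w.h.p., which is the first claim.

Consider the grid of multiples of $1/(mn^4)$ in $[0,T)$. It has at most $n^5$
points. Choose at most $k$ grid points $s_i$, lying in distinct intervals $I_i$.
For unit vectors $a$ and $u$, the sum $\sum_ia_iu'D(s_i)$ is sub-Gaussian with
parameter $C\log n/\sqrt m$, for the same reasons. Take a union bound over the
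choices of points and over nets for $a$ and $u$. There are at most
$e^{Ck\log n}$ cases, so w.h.p.
\begin{equation}\label{eq:sparse}
\Big|\sum_ia_iD(s_i)\Big|\le C(\log n)^{3/2}\sqrt{k/m}\,|a|
\end{equation}
for all such choices and all $a$.

For an arbitrary vector $a=(a_i)_{i<T}$, order the entries by decreasing
magnitude and split them into groups $a^{(j)}$ of size $k$, as in Cand\`es et
al.\ (2006). Then $\sum_j|a^{(j)}|\le|a|+k^{-1/2}\sum_i|a_i|$. Thus
(\ref{eq:sparse}) proves the second claim for measures with one atom in each
$I_i$, located on the grid. W.h.p.\ every value of $D$ on $I_i$ is within
$C/\sqrt m$ of its value at a grid point of $I_i$, by the modulus of continuity
of $W$. So the atoms may be located anywhere. Finally, $\int D\,d\nu$ is an
average of sums $\sum_i\pm|\nu|(I_i)D(s_i)$ with $s_i\in I_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Part (i) is the case $\Delta=p=0$ of part (ii). We may assume that $k\le n$ and
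that $\epsilon$ is smaller than a fixed constant, since otherwise the bound is
trivial. Fix $x$, and put $r=\min(1,\sqrt{x/T})$ and $r_+=r+T^{-1/2}$. We work on
the event of Lemma \ref{lem:couple}.

\emph{Step 1: weights that nearly satisfy the constraint are spread out.} The
Kullback--Leibler divergence of $\bar\mu$ from $\mu$ is $J(\mu)/(2T)$. By
Pinsker's inequality, $\|\mu-\bar\mu\|_1\le2r$ on $\cP_x$. Hence
$\cH=\{h_\mu:\mu\in\cP_x\}$ satisfies $\sup_{\cH}\|h\|\le2r_+$ and
$\omega(\cH)\le2r\,\E\sup|S_1|\le Cr\sqrt{\log n}$. By (\ref{eq:dev}) and
(\ref{eq:h}), w.h.p.
\begin{equation}\label{eq:spread}
\sqrt{k/(2T)}\le\sqrt k\|\mu\|_*\le2\Big|\int S\,d\mu\Big|+Cr_+\sqrt{\log n}
\quad\text{for all }\mu\in\cP_x .
\end{equation}
Lemma \ref{lem:couple} with $\nu=\mu-\bar\mu$ gives
$|\int D\,d\mu|\le C\epsilon(\sqrt k\|\mu\|_*+r)$. Since $\epsilon$ is small, it
follows that
\begin{equation}\label{eq:key}
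\Big|\int D\,d\mu\Big|\le\frac14\Big|\int S\,d\mu\Big|+\frac\delta4
\quad\text{for all }\mu\in\cP_x,\qquad \delta=C_1\epsilon\,r_+\sqrt{\log n}.
\end{equation}

\emph{Step 2: comparison of the regions.} Let $B(a,\delta)$ denote the closed
ball with center $a$ and radius $\delta$. We claim that
\begin{equation}\label{eq:sandwich}
B(0,\delta)\subset\cR_x(S)\ \Longrightarrow\ 0\in\cR_x(Y)\ \Longrightarrow\
\operatorname{dist}(0,\cR_x(S))\le\delta .
\end{equation}
For the second implication, apply (\ref{eq:key}) along a sequence with
$\int Y\,d\mu\to0$. For the first, suppose that $0\notin\cR_x(Y)$, and choose $u$
with $u'\int Y\,d\mu<0$ on $\cP_x$. Along a sequence with
$\int S\,d\mu\to\delta u$, (\ref{eq:key}) gives
$\liminf u'\int Y\,d\mu\ge\delta/2$, a contradiction.

If $k>C_2T\log n$ with $C_2$ large, then (\ref{eq:spread}) gives
$\operatorname{dist}(0,\cR_x(S))>\delta$. In that case
\begin{equation}\label{eq:large}
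P(elr\le x)+P(U\le x)\le Cn^{-5}+p ,
\end{equation}
and we are done. Assume from now on that $k\le C_2T\log n$.

If $x<1$, then $\delta\le C\epsilon\sqrt{\log n/T}$. By (\ref{eq:sandwich}), the
events $\{elr\le x\}$ and $\{U\le x\}$ can differ only when the origin is within
$\delta$ of the boundary of $\cR_x(S)=\cR_x(S^\circ)+g/\sqrt{T+1}$. Conditioning
on $S^\circ$ and using (F3) bounds the probability of this by
$C\epsilon k^{1/4}\sqrt{\log n}$, which suffices. It remains to treat $x\ge1$,
for which $r_+\le2r$.

\emph{Step 3: the region contains a ball about $\bar S$.} There are
$\lfloor(T+1)/2\rfloor\ge T/3$ intervals $[2i,2i+1]$ inside $[0,T]$. Cut each
into $\lceil C_3\log n\rceil$ cells $[a,a+2l]$ of equal length, and let $M$ be
the total number of cells. The vectors
\[
\xi_a=\int_{a+l}^{a+2l}S-\int_a^{a+l}S
\]
depend on the increments of $W$ over the sets $[a,a+2l]\cup[a+1,a+1+2l]$, which
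have disjoint interiors. They are therefore i.i.d.\ $N(0,\frac43l^3I_k)$. Apply
the second inequality in (\ref{eq:gordon}) to their normalized signed sums, for
which $\omega=\sqrt{2M/\pi}$. If $C_3$ is large, then w.h.p.
\[
\min_u\sum_a|u'\xi_a|\ge cMl^{3/2}\ge cT/\sqrt{\log n}.
\]
Given $u$, let $w$ equal $1+r/2$ on the half of each cell where the integral of
$u'S$ is larger, $1-r/2$ on the other half, and $1$ outside the cells. The
measure $\mu$ with density $w/T$ satisfies
$J(\mu)=-2Ml\log(1-r^2/4)\le Tr^2\le x$, and
\[
u'\Big(\int S\,d\mu-\bar S\Big)=\frac r{2T}\sum_a|u'\xi_a|\ge
\varrho:=\frac{cr}{\sqrt{\log n}}.
\]
Since $\cR_x(S)$ is closed and convex, it contains $B(\bar S,\varrho)$.

\emph{Step 4: dilation.} Put $\eta=\delta/\varrho\le C\epsilon\log n$. We may
assume $\eta\le1/2$. Step 3 and convexity give
$\cR_x^{-\eta}+B(0,\delta)\subset\cR_x(S)$ and
$\cR_x(S)+B(0,\delta)\subset\cR_x^\eta$. By (\ref{eq:sandwich}),
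\[
0\in\cR_x^{-\eta}\ \Longrightarrow\ elr\le x\ \Longrightarrow\ 0\in\cR_x^\eta
\]
outside an event of probability $Cn^{-5}+p$. Lemma \ref{lem:dil} now gives
$d_n\le C\epsilon\sqrt k\log n+Cn^{-5}+p$, as required.
\end{proof}

\subsection{Proof of the bound for shorter blocks}
In this subsection $k\ge\log n$ and $k\log n\le2c_0T$, with $c_0$ small, and $W$
is independent of the data. Let $\rho$ be the $C^2$ function that equals
$\log(1+z)$ on $[-1/2,1/2]$ and is quadratic on each side of this interval. Then
$4/9\le-\rho''\le4$, the function $\rho''$ is Lipschitz, and
\begin{equation}\label{eq:rho}
z-2z^2\le\rho(z)\le z-\tfrac29z^2 .
\end{equation}
Define $F(Z)=2\max_\lambda\int\rho(\lambda'Z)$, with maximizer $\hat\lambda$. By
(\ref{eq:rho}), we always have $0\le F(Z)\le CT$ and
$\|\hat\lambda'Z\|\le C\sqrt T$. A \emph{hybrid} is a path of dimension at most
$k$ whose coordinates are distinct coordinates of $X$ or of $S$.

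\begin{lemma}\label{lem:good}
Let $Z$ be a hybrid, or let $Z=Y$ and $m\ge C$. Then w.h.p.
\begin{equation}\label{eq:good}
T/2\le\|u'Z\|^2\le2T\ \text{ for all }u,\qquad \sup|Z|\le C\sqrt k,\qquad
|\bar Z|\le C\sqrt{k/T},
\end{equation}
\begin{equation}\label{eq:lambda}
|\hat\lambda|\le C\sqrt{k/T},\qquad
\sup|\hat\lambda'Z|\le C\sqrt{k\log n/T},\qquad F(Z)=\ell(Z).
\end{equation}
For a hybrid, also $\sup_u|\|u'Z\|^2-T|\le C\sqrt{kT}$ w.h.p.
\end{lemma}

\begin{proof}
For a hybrid, $u'Z$ has unit variance, and its covariance kernel vanishes for
$|s-t|\ge2$. Its covariance operator thus has norm at most $4$. Fact (F4) gives
the last claim and (\ref{eq:good}); for the supremum over Brownian coordinates,
use Gaussian concentration on each $I_i$. For $Z=Y$, (\ref{eq:BN}) and (F4) give
$\|u'Q\|^2\le CT/m$, $\sup|Q|\le C\sqrt{k/m}$ and $|\bar Q|\le C\sqrt{k/T}/m$. So
(\ref{eq:good}) holds again. Since $\int\rho(\hat\lambda'Z)\ge0$, (\ref{eq:rho})
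and (\ref{eq:good}) yield $|\hat\lambda|\le C|\bar Z|$.

Put $M=\sup|\hat\lambda'Z|$ and $q=\lceil C\log n\rceil$. If $Z=Y$, let
$Z^\dagger$ be the path obtained by setting $A_j=0$ for $j>q$, so that
$\sup|Z-Z^\dagger|\le n^{-5}$ w.h.p. For a hybrid let $Z^\dagger=Z$. Let $O_i$ be
the set of points of $[0,T]$ at distance more than $q+2$ from $I_i$. Let
$\lambda_i$ be the maximizer of least norm of
$\Psi_i(\lambda)=\int_{O_i}\rho(\lambda'Z^\dagger)$. It is independent of the
restriction of $Z^\dagger$ to $I_i$. Hence w.h.p.
\[
\sup_{I_i}|\lambda_i'Z^\dagger|\le C|\lambda_i|\sqrt{\log n}\quad\text{for all }i.
\]
The integral of $|Z|^2$ over the complement of $O_i$ is at most $Cqk\le T/8$, so
$-\nabla^2\Psi_i\succeq cTI$. The full objective has zero gradient at
$\hat\lambda$, so $|\nabla\Psi_i(\hat\lambda)|\le Cq\sqrt k(1+M)$. Therefore
$|\hat\lambda-\lambda_i|\le Cq\sqrt k(1+M)/T$. Using $\log n\le k$, we obtain
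\[
M\le C|\hat\lambda|\sqrt{\log n}+C\sqrt k\max_i|\hat\lambda-\lambda_i|
\le C\sqrt{\frac{k\log n}T}+C\,\frac{k\log n}T\,(1+M).
\]
For small $c_0$ this gives the bound on $M$, and $M<1/2$. Then $\hat\lambda$ is a
local maximizer of the concave function defining $\ell(Z)$, so $F(Z)=\ell(Z)$.
\end{proof}

\begin{lemma}\label{lem:filter}
If $m\ge C$, then $|F(Y)-F(X)|\le Ck\log n/m$ w.h.p.
\end{lemma}

\begin{proof}
Let $P_j$ average a function over consecutive intervals of length $2^j/m$, the
last of which may be shorter. Let $j_0$ satisfy $m\le2^{j_0}<2m$. We first show
that w.h.p., for all $u$ and $0\le j\le j_0$,
\begin{equation}\label{eq:scales}
\|P_ju'Q\|^2\le\frac{CT}{m2^j},\qquad
\|(I-P_j)u'X\|^2\le\frac{CT2^j}m,\qquad
\Big|\int Q\Big|\le\frac{C\sqrt{kT}}m .
\end{equation}
The rank of $P_j$ is at most $CTm/2^j$, and $k\le T$. So the first and third
bounds follow from (\ref{eq:BN}) and (F4). The process $(I-P_j)u'X$ has variance
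at most $2^{j+1}/m$ and is uncorrelated at distances greater than $6$. Its
covariance operator therefore has norm at most $C2^j/m$, and (F4) gives the
second bound.

By Lemma \ref{lem:good}, it suffices to compare the two objectives for
$|\lambda|\le C\sqrt{k/T}$. Put $y=\lambda'X$ and $e=\lambda'Q=P_0e$. Then
\[
\Big|\int\{\rho(y+e)-\rho(y)\}\Big|\le|\langle\rho'(y),e\rangle|+2\|e\|^2,
\qquad \|e\|^2\le Ck/m .
\]
The partitions are nested, so $P_j-P_{j+1}=(I-P_{j+1})P_j$ and
\[
\langle\rho'(y),e\rangle=\langle1,e\rangle+\langle\rho'(y)-1,P_{j_0}e\rangle
+\sum_{j<j_0}\langle(I-P_{j+1})\rho'(y),P_je\rangle .
\]
We have $\|\rho'(y)-1\|\le4\|y\|$ and
\[
\|(I-P_{j+1})\rho'(y)\|\le\|\rho'(y)-\rho'(P_{j+1}y)\|\le4\|(I-P_{j+1})y\|.
\]
By (\ref{eq:good}) and (\ref{eq:scales}), each of the $j_0+2$ terms is at most
$Ck/m$ in absolute value.
\end{proof}

We next add one coordinate. Fix a path $Z$ of dimension $j<k$ that satisfies
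(\ref{eq:good}), and put
\[
y=\hat\lambda'Z,\qquad w=\rho'(y),\qquad v=-\rho''(y),\qquad H=\int vZZ',
\]
with $y=0$ if $j=0$. Let $\Pi\phi=Z'H^{-1}\int vZ\phi$ be the projection of
$L^2(v\,ds)$ onto the span of the coordinates of $Z$. On $L^2(ds)$ the operator
$v\Pi$ is nonnegative, with rank $j$ and norm at most $4$. Let $\xi$ be a
coordinate of $X$ or of $S$, with covariance operator $G_\xi$. Define
\[
\Gamma=F(Z,\xi)-F(Z),\qquad \zeta=\langle w,\xi\rangle,\qquad
\sigma^2=\langle w,G_\xi w\rangle,\qquad \tau=\int v-\tr(v\Pi G_\xi).
\]

\begin{lemma}\label{lem:one}
We have $\E|\Gamma-\zeta^2/\tau|\le CT^{-1/2}$, $\E\Gamma^2\le C$ and
$\E(\zeta^2/\tau)^3\le C$. The first two moments of $\zeta^2/\tau$ change by at
most $C/m$ when a coordinate of $X$ is replaced by a coordinate of $S$.
\end{lemma}

\begin{proof}
Since $\|G_\xi\|\le4$ and $k/T$ is small, $T/3\le\tau\le4T$. Also $\|w\|^2\le CT$,
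so $\zeta/\sqrt T$ has bounded moments of every order. Put
$\xi^\perp=\xi-\Pi\xi$ and $V=\int v(\xi^\perp)^2$. Then $\E V=\tau$, and (F4)
gives
\[
\E(V-\tau)^2\le CT,\qquad P(V<T/4)\le2e^{-cT}.
\]
As $0\le\Gamma\le CT$, the event $\{V<T/4\}$ is negligible in all the claims. We
work on its complement.

Let $\mathcal V$ be the span of $\xi$ and the coordinates of $Z$. Then
$\Gamma=2\max_{z\in\mathcal V}\Psi(z)$, where
$\Psi(z)=\int\{\rho(y+z)-\rho(y)\}$. Since $\int wZ=0$, the function
$z^*=\zeta\xi^\perp/V$ satisfies $\langle w-vz^*,z\rangle=0$ for all
$z\in\mathcal V$. Taylor's formula gives
\[
2\Psi(z^*)=\zeta^2/V+O\Big(\int|z^*|^3\Big),\qquad
\rho'(y+z^*)=w-vz^*+O(|z^*|^2).
\]
So the gradient of $\Psi$ along $\mathcal V$ at $z^*$ has squared norm at most
$C\int|z^*|^4$. By strong concavity,
\[
|\Gamma-\zeta^2/V|\le C\int(|z^*|^3+|z^*|^4).
\]
For each $s$, the linear form $\Pi\xi(s)$ has variance at most
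$CZ(s)'H^{-1}Z(s)\le Ck/T$. Hence $\xi^\perp(s)$ has bounded moments, and
H\"older's inequality bounds the expectation of the right side by $CT^{-1/2}$.
Also $|\zeta^2/V-\zeta^2/\tau|\le C\zeta^2|V-\tau|/T^2$, which has expectation at
most $CT^{-1/2}$. This proves the first claim. The inequality
$\Psi(z)\le\langle w,z\rangle-\frac1{18}\int vz^2$ gives $\Gamma\le9\zeta^2/V$,
so $\E\Gamma^2\le C$.

The two covariance kernels equal one on the diagonal, differ by at most $1/m$,
and vanish for $|s-t|\ge2$. The operators thus differ by at most $4/m$ in norm.
So the two values of $\sigma^2$ differ by at most $CT/m$, and those of $\tau$ by
at most $Ck/m$. For a coordinate of $S$, $\E\zeta^4=3\sigma^4$. For a coordinate
of $X$, $\zeta=\sum_ta_t\varepsilon_{tl}$ with $\max_ta_t^2\le\|w\|^2/m$. Hence
$|\E\zeta^4-3\sigma^4|\le C\sum_ta_t^4\le CT^2/m$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
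By Lemma \ref{lem:good}, $U=F(S)<\infty$ w.h.p. Let $\vartheta$ be the expression
in braces in the theorem. We may assume that it is small, so that $m\ge C$. Note
that $\vartheta\sqrt k\ge1$.

Let $\psi$ take values in $[0,1]$, with $|\psi^{(i)}|\le C(\vartheta\sqrt k)^{-i}$
for $i=1,2,3$. Replace the coordinates of $X$ by those of $S$, one at a time. At
each step condition on the other $k-1$ coordinates, which form a hybrid $Z$. On
the event (\ref{eq:good}), replace $\Gamma$ by $\zeta^2/\tau$ in
$\psi(F(Z)+\Gamma)$, and expand to second order about $F(Z)$. Lemma
\ref{lem:one} gives
\[
|\E\psi(F(X))-\E\psi(F(S))|\le
Ck\Big\{\frac{T^{-1/2}+m^{-1}}{\vartheta\sqrt k}
+\frac1{(\vartheta\sqrt k)^3}+n^{-5}\Big\}\le C\vartheta .
\]
Take $\psi$ to be a smoothed indicator of a half-line. With Lemmas
\ref{lem:good} and \ref{lem:filter}, we get for all $x$
\begin{equation}\label{eq:levy}
P(U\le x-C\vartheta\sqrt k)-C\vartheta\le P(elr\le x)\le
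P(U\le x+C\vartheta\sqrt k)+C\vartheta .
\end{equation}
By (\ref{eq:rho}) and (\ref{eq:good}), $F(S)\ge T|\bar S|^2/8$ w.h.p. By
(\ref{eq:h}), the coordinates of $\bar S$ are i.i.d.\ normal with variance at
least $c/T$. Thus
\begin{equation}\label{eq:low}
P(U\le ck)\le e^{-ck}+Cn^{-5}\le C\vartheta .
\end{equation}
By Lemma \ref{lem:dil}, an interval of length $C\vartheta\sqrt k$ inside
$(ck,\infty)$ contains $U$ with probability at most $C\vartheta$. Together with
(\ref{eq:levy}) and (\ref{eq:low}), this gives $d_n\le C\vartheta$.
\end{proof}

\subsection{Proofs for Section 4}
\begin{proof}[Proof of Theorem \ref{thm:chi}]
Let $Z$ consist of the first $j$ coordinates of $S$, let $\xi=S_{j+1}$, and put
$F_j=F(Z)$. Attach the index $j$ to the quantities of Lemma \ref{lem:one}. Let
$G$ be the operator with kernel $(1-|s-t|)_+$. Then $\tr G^2=2T/3+O(1)$,
$0\le G1\le1$, and $G1=1$ on $[1,T-1]$. By Lemma \ref{lem:good} and (F4), there
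is an event $\mathcal G_j$ of high probability, determined by $Z$, on which
(\ref{eq:good}) holds, $\sup|y|=o(1)$, $\|y\|^2\le Ck$, and
\[
\|u'Z\|^2=T+o(T),\qquad \langle u'Z,Gu'Z\rangle=\tfrac23T+o(T)
\quad\text{for all }u .
\]
The error terms are deterministic and uniform in $j<k$.

On $\mathcal G_j$ we have $w=1/(1+y)$ and $v=w^2$. The equation $\int wy=0$ gives
$\int w=T$ and $\int y=\|y\|^2+o(k)$. Hence $F_j=\|y\|^2+o(k)$. Since
$w-1=-y\{1+o(1)\}$ and $w-1$ integrates to zero,
\[
\sigma_j^2=T+O(1)+\langle w-1,G(w-1)\rangle=T+\tfrac23F_j+o(k),
\]
\[
\int v=T+\|w-1\|^2=T+F_j+o(k).
\]
Moreover $\tr(v\Pi G)=\tr(H^{-1}H_1)$, where
$u'H_1u=\langle vu'Z,G(vu'Z)\rangle=\frac23T+o(T)$ and $u'Hu=T+o(T)$. So
$\tr(v\Pi G)=\frac23j+o(k)$, and
\begin{equation}\label{eq:ratio}
\frac{\sigma_j^2}{\tau_j}=1+\frac{2j-F_j}{3T}+o\Big(\frac kT\Big)=1+o(1).
\end{equation}

Put $g_j=\zeta_j/\sigma_j$ on $\mathcal G_j$ and $g_j=S_{j+1}(0)$ otherwise. Each
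$g_j$ is standard normal given the first $j$ coordinates, so the $g_j$ are
i.i.d. Put $a_j=(\sigma_j^2/\tau_j-1)\mathbf 1_{\mathcal G_j}$. By Lemma
\ref{lem:one}, uniformly in $i\le k$,
\[
F_i=\sum_{j<i}g_j^2+\sum_{j<i}a_j+\sum_{j<i}a_j(g_j^2-1)+O_p(k/\sqrt T).
\]
The third sum is a martingale with variance $o(k)$. By Doob's inequality it is
$o_p(\sqrt k)$ uniformly in $i$, and so is the remainder. It follows that
$\max_i|F_i-i|=o_p(k)$. Substituting this in (\ref{eq:ratio}) gives
$\sum_{j<k}a_j=\{1/6+o_p(1)\}k^2/T$. Since $U=F_k$ w.h.p.\ and $Tb\to1$, the
expansion holds with $\Xi_k=\sum_{j<k}g_j^2$. The remaining claims follow from
Theorem \ref{thm:short} and the central limit theorem for $\Xi_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) The two series have paths $X$ and $Y$, with values
$X_t=m^{-1/2}\sum_{j=t+1}^{t+m}\varepsilon_j$ and $Y_t=(X_t+X_{t-1})/2$. By Lemma
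\ref{lem:good} we may replace $\ell$ by $F$. Let $\hat\lambda$ be the maximizer
for $X$ and put $y_t=\hat\lambda'X_t$. Strong concavity of $\rho$ gives
\[
F(Y)\ge F(X)+\frac1{9m}\sum_{t=0}^{N-1}(y_t-y_{t-1})^2
+\frac{\rho(y_{-1})-\rho(y_{N-1})}m .
\]
The following statements hold with probability tending to one. By (F4),
$\sum_t\{u'(\varepsilon_{t+m}-\varepsilon_t)\}^2\ge N$ for all $u$. So the middle
term is at least $T|\hat\lambda|^2/(9m)$. As in (\ref{eq:low}),
$ck\le F(X)\le2T|\hat\lambda||\bar X|$, whence $|\hat\lambda|^2\ge ck/T$.
Finally, $|y_{-1}|+|y_{N-1}|\le Ck/\sqrt T$, so the last term is at most
$C(1+k^2/T)/m=o(k/m)$ in absolute value. Therefore, for some fixed $a>0$,
\[
F(Y)\ge F(X)+ck/m\ge F(X)+a\sqrt k .
\]
The Efron--Stein inequality over coordinates and Lemma \ref{lem:one} give
$\operatorname{Var}F(X)\le Ck$. By Chebyshev's inequality and the pigeonhole
principle, there are $x_n$ and a fixed $a'>0$ with
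$P(x_n-a\sqrt k<F(X)\le x_n)\ge a'$. Hence
$P(F(Y)\le x_n)\le P(F(X)\le x_n)-a'+o(1)$.

(ii) Realize the data as $\varepsilon_t=\sqrt m\{W(t/m)-W((t-1)/m)\}$. The values
of $Y$ are then $S(t/m)$, $0\le t<N$. Let
\[
R=\sup_\mu\frac{\int S_1\,d\mu}{\|h_\mu\|},
\]
where the supremum is over all probability measures on $[0,T]$. Let $R_m\le R$ be
the maximum over measures on the grid $\{t/m:0\le t<N\}$, attained at $\hat\mu$.
By (\ref{eq:h}), $R\le2(\sum_i\sup_{I_i}S_1^2)^{1/2}$. Taking weights
proportional to $S_1(i)_+$ at the integers shows that $R_m\ge c\sqrt T$ with
probability tending to one. Also $R_m\ge S_1(0)$. Hence
$c\sqrt T\le\E R_m\le\E R\le C\sqrt T$ for large $n$. We claim that
\begin{equation}\label{eq:gap}
\E R-\E R_m\ge\frac{c\sqrt{T/m}}{\log n}\longrightarrow\infty .
\end{equation}

Let $\mathcal F$ be generated by the values $W_1(t/m)$, $t\ge0$. Consider the
$\mathcal F$-measurable event on which $R_m\ge c\sqrt T$ and, for all $t<N$,
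\[
|S_1(t/m)|\le C\sqrt{\log n},\qquad
|S_1((t+1)/m)-S_1(t/m)|\le C\sqrt{\log n/m}.
\]
Its probability tends to one. For $\vartheta=c_1/\log n$,
\[
S_1((t+\vartheta)/m)-S_1(t/m)=\vartheta\{S_1((t+1)/m)-S_1(t/m)\}+\eta_t,
\]
where $\eta_t\sim N(0,2\vartheta(1-\vartheta)/m)$ is independent of $\mathcal F$.
Form $\mu'$ from $\hat\mu$ by moving the atom at $t/m$ to $(t+\vartheta)/m$
whenever $\eta_t>0$. On the event above, $A=\int S_1\,d\hat\mu$ lies in
$(0,C\sqrt{\log n}]$. For small $c_1$ we therefore have
\[
\E\Big(\int S_1\,d\mu'\,\Big|\,\mathcal F\Big)\ge
A+c\sqrt{\frac\vartheta m}-C\vartheta\sqrt{\frac{\log n}m}
\ge A\Big(1+\frac c{\sqrt m\log n}\Big).
\]
The kernel in (\ref{eq:h}) is Lipschitz and has bounded support, so
\[
\|h_{\mu'}\|^2\le\|h_{\hat\mu}\|^2+C\vartheta\|\hat\mu\|_*^2/m
\le(1+C\vartheta/m)\|h_{\hat\mu}\|^2 .
\]
Now $\int S_1\,d\mu'\le R\|h_{\mu'}\|$, $R>0$ and $m\to\infty$. It follows that
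$\E(R\mid\mathcal F)\ge R_m\{1+c/(\sqrt m\log n)\}$ on this event. Off the event
use $R\ge R_m$. This proves (\ref{eq:gap}).

Choose $k$ so that $\sqrt k$ is within $1$ of $(\E R+\E R_m)/2$. Then
$c\le kb\le C$. Apply the first inequality in (\ref{eq:gordon}) to the functions
$h_\mu/\|h_\mu\|$ with $\mu$ on the grid. With probability tending to one, the
origin is outside the convex hull of the values of $Y$, so $\beta_n\to1$. Apply
the second inequality with all $\mu$. With probability tending to one,
$\max_su'S(s)>0$ for every $u$. The feasible set of $\lambda$ is then bounded and
$U<\infty$, so $\beta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) follows from Theorems \ref{thm:short}, \ref{thm:chi} and
\ref{thm:lower}(i). Part (ii) follows from Theorems \ref{thm:all}(i) and
\ref{thm:lower}(ii). The derivation of (\ref{eq:large}) used only that $k\le n$,
that $\epsilon$ is small and that $k>C_2T\log n$. Letting $x\to\infty$ there
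proves part (iii).
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in
simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl.
Probab.} 5, 875--896.
\item Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure.
\emph{Discrete Comput. Geom.} 10, 411--420.
\item Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on
dimension. \emph{J. Statist. Plann. Inference} 113, 385--402.
\item Cand\`es, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from
incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59,
1207--1223.
\item Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized
empirical likelihood for moment restrictions with dependent data. \emph{J.
Econometrics} 185, 283--304.
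\item Chatterjee, S. (2006). A generalization of the Lindeberg principle.
\emph{Ann. Probab.} 34, 2061--2076.
\item Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on
empirical likelihood. \emph{Biometrika} 96, 711--722.
\item El Karoui, N. (2018). On the impact of predictor geometry on the
performance on high-dimensional ridge-regularized generalized robust regression
estimators. \emph{Probab. Theory Related Fields} 170, 95--175.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and
applications. \emph{Israel J. Math.} 50, 265--289.
\item Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the
scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.
\item Jansson, M. (2004). The error in rejection probability of simple
autocorrelation robust tests. \emph{Econometrica} 72, 937--946.
\item Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for
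heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21,
1130--1164.
\item Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent
processes. \emph{Ann. Statist.} 25, 2084--2102.
\item Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool
for bounding the deviation of random matrices on geometric sets. In
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169,
277--299.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions.
\emph{Ann. Statist.} 18, 90--120.
\item Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes.
\emph{Ann. Statist.} 20, 971--1001.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and
sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\item Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle
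for variables with exponential moments that are not identically distributed (in
Russian). \emph{Trudy Inst. Mat. (Novosibirsk)} 3, 4--49.
\item Shen, X. and Xu, L. (2026). An improved dimensional growth rate for
empirical likelihood. arXiv:2612.22418.
\item Sun, Y., Phillips, P. C. B. and Jin, S. (2008). Optimal bandwidth selection
in heteroskedasticity-autocorrelation robust testing. \emph{Econometrica} 76,
175--194.
\item Sur, P., Chen, Y. and Cand\`es, E. (2019). The likelihood ratio test in
high-dimensional logistic regression is asymptotically a rescaled chi-square.
\emph{Probab. Theory Related Fields} 175, 487--558.
\item Wendel, J. G. (1962). A problem in geometric probability. \emph{Math.
Scand.} 11, 109--111.
\item Zhang, X. and Shao, X. (2014). Fixed-$b$ asymptotics for blockwise
empirical likelihood. \emph{Statist. Sinica} 24, 1179--1194.
\item Zhang, X. and Shao, X. (2016). On the coverage bound problem of empirical
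likelihood methods for time series. \emph{J. R. Stat. Soc. B} 78, 395--421.
arXiv:1401.5002.
\end{list}
\end{document}
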